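# Matching the bounded-rank Chvátal bounds of the symmetric metric TSP within 1+ε in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z_r$ be the lower bound for the symmetric *Traveling Salesman Problem* (TSP) obtained by adding $r$ rounds of all Chvátal-Gomory cuts to the subtour relaxation. For metric costs and any fixed $r$ and $\varepsilon>0$, we construct in polynomial time a linear relaxation of the TSP whose value is at least $z_r/(1+\varepsilon)$. Its size is $n^{\mathrm{poly}(r/\varepsilon)}$. For $r=1$, rank-1 cuts suffice, so optimization over the first Chvátal closure has a polynomial-time approximation scheme for metric costs. For $r\ge2$ our relaxation uses cuts of higher, though bounded, rank, and its value may exceed $z_r$. The main tool is a structure theorem: every valid integer inequality with bounded slack at a certain smoothed tour is implied by inequalities on boundedly many intervals of that tour. For fixed $k$, we also give an approximation scheme for the mod-$k$ closure of both the symmetric and the asymmetric TSP with triangle inequality.

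**Key words.** Chvátal closure – mod-$k$ cuts – separation – approximation scheme – traveling salesman problem

## 1. Introduction

Many of the inequalities used to solve the TSP, comb inequalities among them, are Chvátal-Gomory cuts of the subtour relaxation. A basic question is how much of the bound given by *all* such cuts can be obtained in polynomial time.

Most work on this question has looked for exact separation algorithms. Caprara, Fischetti and Letchford [5] showed that, for given $k$, a mod-$k$ cut can be found efficiently when its violation is the largest possible. Letchford [13] separated a superclass of the comb inequalities at points with planar support. Fleischer, Letchford and Lodi [12] separated a superclass of the simple comb inequalities at arbitrary points. Carr [6] treated the 0-node liftings of any fixed inequality. There are also obstacles. For general integer programs, separation is NP-hard for mod-2 cuts [4] and for Chvátal-Gomory cuts [9]. For the TSP, Finet and Drouin-Touchette [10] recently proved that comb separation is NP-hard.

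Bienstock and Zuckerberg [3] took another route for set covering. They gave polynomial-size relaxations that are, up to a factor $1+\varepsilon$, at least as strong as any fixed Chvátal closure; see also [11, 14]. Their starting point, which we borrow, is that cuts with a large right-hand side are satisfied after a slight scaling of the solution. These results do not apply to the subtour relaxation, whose degree equations rule out scaling. To our knowledge, no comparable result was known for its first closure, or even for its mod-2 closure.

In this paper we obtain such a result for every fixed rank. Given a symmetric metric instance, we compute a lower bound $q$ on the optimal tour cost, together with a point of the $r$-th closure of cost at most $(1+\varepsilon)q$. For $r=1$ the bound is proved by rank-1 cuts alone, and the closure is approximated with no restriction on the modulus, the violation or the support graph.

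The algorithm is simple. We take a reasonably short tour, cut it into a bounded number of intervals in every possible way, and add the inequalities of the small problems obtained by shrinking the intervals. These are a variant of the local cuts of Applegate, Bixby, Chvátal and Cook [1], who also use intervals of a good tour to store node sets [2]. In place of scaling, we move the solution slightly towards a smoothed version of the tour. This takes care of the cuts with large slack at the smoothed tour. The remaining inequalities can have arbitrary coefficients on almost all edges, and our main task is to show that the interval cuts imply them.

Section 2 defines interval cuts and the smoothed tour. Section 3 describes the inequalities with small slack. Section 4 proves the structure theorem and the result for bounded rank. Section 5 treats the first closure, and Sect. 6 treats mod-$k$ cuts, including the asymmetric case. Section 7 lists what remains open.

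## 2. Interval cuts and the smoothed tour

Let $(V,E)$ be the complete graph on $n\ge8$ nodes. The *subtour polytope* $P$ is defined by
$$x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subset V),\qquad x\ge0 .$$
We identify tours with their incidence vectors and write $P_I$ for their convex hull. An inequality is *valid* if it holds on $P_I$. For $a\in R^E$, let $\mathrm{opt}(a)$ and $\mathrm{lp}(a)$ be the minimum of $a^Tx$ over $P_I$ and $P$, respectively. Costs are *metric* if they are nonnegative and satisfy the triangle inequality.

A *Chvátal-Gomory cut* of a rational polytope $R$ is an inequality $a^Tx\ge\lceil\min_{z\in R}a^Tz\rceil$ with $a$ integer. Adding all these cuts gives the closure $R^{(1)}$, and iterating gives $R^{(r)}$. For costs $c$, put $z_r:=\min\{c^Tx:x\in P^{(r)}\}$. All constants hidden in $O(\cdot)$ are absolute, and logarithms are to base 2.

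Fix a *reference tour* $\sigma$ and number the nodes $1,\dots,n$ along it. Let $\Pi$ be a partition of $V$ into intervals. Two edges are in the same *class* if they join the same two parts or lie inside the same part. Let $x/\Pi$ be the vector of the sums of $x$ over the classes. If $x\in P$, then $x/\Pi$ lies in the polytope $R_\Pi$ defined by
$$2z_{II}+\sum_{J\ne I}z_{IJ}=2|I|\quad(I\in\Pi),\qquad z(\delta(S))\ge2,\qquad z\ge0 .$$
Here $S$ ranges over the nonempty proper unions of parts, and $z_{II}$ is omitted if $|I|=1$.

The integer points of $R_\Pi$ are exactly the vectors $T/\Pi$ with $T$ a tour. Indeed, if there are at least two parts, an integer point describes a connected Eulerian multigraph on them. An Euler tour visits part $I$ exactly $|I|-z_{II}$ times, and we can split $I$ into that many paths.

With $\Pi$ ranging over the partitions into at most $K$ intervals, define
$$Q_K:=\{x\in P:\ x/\Pi\text{ is in the integer hull of }R_\Pi\text{ for all }\Pi\},$$
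$$Q^1_K:=\{x\in P:\ x/\Pi\in R_\Pi^{(1)}\text{ for all }\Pi\}.$$
We call the added inequalities *interval cuts*.

Both relaxations are tractable for fixed $K$. There are at most $n^K$ partitions, and each $R_\Pi$ has $n^{O(K^2)}$ integer points. Together with a flow formulation of $P$, this gives an explicit extended formulation of $Q_K$ of size $n^{O(K^2)}$. The closure $R_\Pi^{(1)}$ is defined by cuts with at most $K^2$ nonzero multipliers, all in $[0,1)$, and hence with coefficients at most $2K^2$ in absolute value. So $Q_K^1$ is obtained from $P$ by adding an explicit list of polynomially many cuts.

The map $x\mapsto x/\Pi$ has an integer matrix, so it sends $P^{(t)}$ into $R_\Pi^{(t)}$ for every $t$. Cook, Gerards, Schrijver and Tardos [8] proved that the number of closures needed to reach the integer hull of $\{z:Az\le b\}$ is bounded in terms of the integer matrix $A$ alone. Hence, for some $r'$ depending only on $K$,
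$$P^{(1)}\subseteq Q_K^1,\qquad P_I\subseteq P^{(r')}\subseteq Q_K. \tag{1}$$

We next smooth the reference tour. *Swap $i$* exchanges the nodes $i$ and $i+1$ in $\sigma$, with indices modulo $n$. Colour the $n$ swaps greedily with five colours so that swaps of equal colour are at cyclic distance at least 3. Any set of swaps of one colour can be applied simultaneously, and their effects on the cost add up. Let $\sigma_1,\dots,\sigma_5$ be the tours obtained by applying all swaps of one colour. The *span* of an edge $ij$ is $|i-j|$.

**Lemma 1.** *One can compute in polynomial time a point $y\in P_I$, depending only on $\sigma$, such that:*

(i) *$c^Ty\le5\,c^T\sigma$ for all metric $c$;*

(ii) *$y_e\ge1/(32\,\ell^2\log^2(4\ell))$ for every edge $e$ of span $\ell$;*

(iii) *$y$ is a convex combination of tours in which each of $\sigma,\sigma_1,\dots,\sigma_5$ has weight at least $1/12$.*

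*Proof.* For $j=1,\dots,\lceil\log n\rceil+1$, put $s=2^j$ and draw a random tour as follows. Choose $\theta$ uniformly in $\{0,\dots,s-1\}$ and group the nodes $i$ into intervals according to $\lfloor(i+\theta)/s\rfloor$. Visit the intervals from left to right, each in a uniformly random order, and close the tour. Let $y^j$ be the mean of this tour, which is easily computed exactly.

Give $y^j$ the weight $1/(j^22^{j+1})$. These weights sum to at most $1/2$. Share the remaining weight equally among $\sigma,\sigma_1,\dots,\sigma_5$. This defines $y$ and proves (iii).

For (ii), take $j$ with $2\ell\le s<4\ell$. The ends of $e$ fall in the same interval with probability at least $1/2$. They are then consecutive with probability at least $2/s$. Hence $y_e\ge1/(2j^2s^2)$.

For (i), replace each edge of the random tour by the subpath of $1,2,\dots,n$ between its ends. Every edge of $\sigma$ is used at most $s+2\le2s$ times. The points $y^j$ therefore contribute at most $\sum_j j^{-2}c^T\sigma\le2c^T\sigma$. Each of the other six tours costs at most $3c^T\sigma$. □

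We call $y$ the *smoothed tour*.

## 3. Inequalities with small slack at the smoothed tour

Throughout this section $M\ge2$, and $a$ is an integer vector with
$$a^Ty\le\mathrm{opt}(a)+M. \tag{2}$$
This holds whenever a valid inequality $a^Tx\ge b$ has slack at most $M$ at $y$. We first use the degree equations to bring $a$ to a convenient form.

**Lemma 2.** *There is $u\in Z^V$ such that $g_{ij}:=2a_{ij}-u_i-u_j$ satisfies $g\ge0$ and $g^Ty\le C_0M$, where $C_0\ge1$ is an absolute constant.*

*Proof.* In this proof indices are cyclic, and an edge is *short* if its ends are at cyclic distance at most 2.

Put $f(T):=a^TT-\mathrm{opt}(a)\ge0$ for each tour $T$. By Lemma 1(iii), $f(\sigma)$ and all $f(\sigma_t)$ are at most $12M$. Let $\Delta_i$ be the change in cost caused by swap $i$. Within colour $t$, the negative $\Delta_i$ sum to at least $-f(\sigma)$, and all the $\Delta_i$ sum to $f(\sigma_t)-f(\sigma)$. Hence $\sum_i|\Delta_i|=O(M)$.

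Define $w_i:=(a_{i-1,i}+a_{i,i+1}-a_{i-1,i+1})/2$ and $\beta_{ij}:=a_{ij}-w_i-w_j$. Then
$$\beta_{i-1,i+1}=\beta_{i-1,i}+\beta_{i,i+1},\qquad \Delta_i=2\beta_{i,i+1}.$$
So the values $|\beta_e|$ sum to $O(M)$ over the short edges. On the solutions of the degree equations, $a^Tx$ and $\beta^Tx$ differ by a constant. It follows that
$$\mathrm{opt}(\beta)=\beta^T\sigma-f(\sigma)\ge-O(M),\qquad \beta^Ty\le\beta^T\sigma+M\le O(M).$$

Call a nonempty matching $W$ *separated* if its end nodes $v_1<\dots<v_{2t}$ are pairwise at cyclic distance at least 3. We claim that short edges complete $W$ to a tour.

Cut $\sigma$ after each node $v_{2i}+1$. Each of the resulting intervals contains two end nodes $v=v_{2i-1}$ and $v'=v_{2i}$, neither of which is its first or last node. Traverse the interval as follows. Go left from $v$ in steps of two, turn along the first edge of the interval, and return in steps of two to $v-1$. Then continue through $v+1,v+2,\dots,v'-1,v'+1,v'$. This path contains the first and the last edge of the interval.

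These paths and $W$ form disjoint cycles covering $V$. Consider each cut in turn, say between $l$ and $l+1$. If the edges $\{l-1,l\}$ and $\{l+1,l+2\}$ are on different cycles, replace them by $\{l-1,l+1\}$ and $\{l,l+2\}$, which merges the two cycles. At the end we have a tour. This proves the claim, and shows that $\beta(W)\ge-O(M)$.

Now let $\pi$ be a permutation of $V$ without fixed points. The edges $\{i,\pi(i)\}$ form a 2-regular multigraph. Greedy colouring divides those that are not short into at most 20 separated matchings. Hence $\sum_i\beta_{i\pi(i)}\ge-O(M)$, and so
$$a^Ty-\min_\pi\sum_ia_{i\pi(i)}\le O(M).$$
By duality for the assignment problem, there are integer vectors $u^+,u^-$ with $u_i^++u_j^-\le a_{ij}$ for $i\ne j$ whose entries sum to this minimum. Take $u:=u^++u^-$. □

Call an edge *free* if $g_e=0$ and *bad* otherwise. For an integer $d$, put
$$L:=d^2,\qquad \mu:=32\,C_0M\log^2(8L).$$
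Choose $d=M^{O(1)}$ such that
$$d\ge C_1\mu^6, \tag{3}$$
where $C_1$ is a sufficiently large absolute constant. Since $g$ is integer, Lemmas 1(ii) and 2 show that
$$\text{for }s\le2L,\text{ at most }\mu s^2\text{ bad edges have span at most }s. \tag{4}$$

Cut $V$, from the left, into *blocks* of $L$ consecutive nodes and a last block of between 3 and $L+2$ nodes. Cut each block into *chunks* of $d$ consecutive nodes; only the very last chunk may be shorter.

A node is *weak* if it meets more than $L/100$ bad edges of span at most $2L$. A block is *dirty* if it is the last one or contains more than $L/100$ weak nodes, and *clean* otherwise. Let $B$ consist of the weak nodes and of all nodes of dirty blocks. A *core* is the set of nodes outside $B$ in a maximal run of consecutive clean blocks.

By (4) there are $O(\mu L)$ weak nodes, and hence $O(\mu)$ dirty blocks. If $h$ is the number of cores, we get
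$$|B|=O(\mu L),\qquad h=O(\mu). \tag{5}$$

A core has room for a small constant times $L$ disjoint paths of free edges. This is fewer than $B$ might appear to need. The chunks will show that far fewer paths are in fact needed.

Given $U\subseteq V$, call a chunk *heavy* if more than a tenth of its nodes are in $B\cup U$. A node is *$U$-stranded* if its chunk is heavy, or if it meets more than $d/10$ bad edges inside its chunk. All nodes of dirty blocks are $U$-stranded, and removing nodes from $U$ creates no new stranded nodes.

**Lemma 3.** *A set of $U$-stranded nodes that are pairwise joined by bad edges has $O(\mu d^{3/2}+|U|/\sqrt d)$ elements.*

*Proof.* By (4), at most $\mu d^2$ bad edges lie inside chunks. So at most $20\mu d$ nodes meet more than $d/10$ of them.

By (5), the number of heavy chunks is $N=O(\mu d+|U|/d)$. Let $s_1,s_2,\dots$ be the sizes of the nonempty intersections of our set with the heavy chunks. Then $\sum_i(s_i-1)^2\le2\mu d^2$, and the Cauchy-Schwarz inequality gives
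$$\sum_is_i\le N+\sqrt{2\mu d^2N}=O\big(\mu d^{3/2}+|U|/d+\sqrt{\mu d|U|}\big).$$
Finally, $\sqrt{\mu d|U|}\le\mu d^{3/2}+|U|/\sqrt d$. □

## 4. Cuts of bounded rank for the symmetric TSP

We keep the notation of Sect. 3. Call an edge *internal* if its ends are in the same core, and *external* otherwise. Let $\tilde g$ be obtained from $g$ by setting all internal coefficients to zero.

The next lemma shows that this change makes no cheaper tour possible. Its proof adapts two classical exchange arguments for Hamiltonian cycles, that of Chvátal and Erdős [7] and that of Ore [15].

**Lemma 4.** $\mathrm{opt}(\tilde g)=\mathrm{opt}(g)$.

*Proof.* Since $\tilde g\le g$, it suffices to find a tour of $g$-cost at most $\mathrm{opt}(\tilde g)$. We may assume that there is at least one core.

For a cycle $Z$, not necessarily Hamiltonian, let $U$ be its set of core nodes. Call $Z$ *admissible* if:

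- its $\tilde g$-cost is at most $\mathrm{opt}(\tilde g)$;
- it contains every $U$-stranded node of $B$;
- it contains an internal edge of every core that it does not cover completely.

An optimal tour for $\tilde g$ is admissible. Choose an admissible $Z$ with as few external edges as possible and, subject to this, as few nodes as possible. The cycle contains the last block, so the operations below always leave at least three nodes. No two internal edges of $Z$ are adjacent, since their common node could be skipped.

*Step 1: $Z$ has few core nodes.* Orient $Z$. The nodes of $U$ cut it into internal edges and other pieces, which we call *segments*. Let $m$ be the number of segments. Then $Z$ has at most $m$ internal edges, and $|U|\le2m$.

The *type* of a segment is the ordered pair of the cores containing its first and last node. Its interior nodes lie in $B$. Its *pivot* is its first $U$-stranded interior node, if there is one. Consider two segments of the same type, from $p$ to $p'$ and from $q$ to $q'$.

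- If neither has a pivot, delete their edges and interior nodes, and add the internal edges $pq$ and $p'q'$.
- If they have pivots $v$ and $w$ and the edge $vw$ is free, delete the edges and interior nodes of the subpaths from $p$ to $v$ and from $q$ to $w$. Then add $pq$ and $vw$.

In both cases we obtain a single cycle with the same set $U$. It keeps all its internal edges and stranded nodes, and its cost does not increase. It is therefore admissible, and it has fewer external edges than $Z$. So neither case occurs.

Thus each type has at most one segment without a pivot, and its pivots are pairwise joined by bad edges. There are $O(\mu^2)$ types, so Lemma 3 gives
$$m=O\big(\mu^3d^{3/2}+\mu^2m/\sqrt d\big).$$
By (3), $m\le L/100$. In particular no core is covered completely, so $Z$ has an internal edge in every core.

*Step 2: extending $Z$ to a tour.* A node $v\in B$ missed by $Z$ is not stranded. Its chunk therefore lies in a clean block and has at most $d/10$ nodes in $B\cup U$. Moreover, $v$ has free edges to at least $8d/10$ nodes of the chunk outside $B\cup U$. We can thus greedily reserve two private such neighbours $w,w'$ for each missed $v\in B$, forming a free path $w,v,w'$. At most $L/50$ nodes are reserved in each clean block.

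Call a core node *fresh* if it is neither reserved nor on the current cycle. Each clean block starts with at least $0.95L$ fresh nodes.

Consider in turn the internal edges $st$ of $Z$ whose core has more than one block. Replace $st$ by a path that moves, one block at a time, from the block of $s$ to the first block of the core, then to its last block, and then to the block of $t$. Each move between adjacent blocks uses a free edge with two fresh ends. On each visit to a block, the entry and exit nodes are joined by an internal edge.

Such a path uses at most six fresh nodes per block, so at least $0.89L$ always remain. The required free edges exist because core nodes are not weak.

Every clean block now contains an internal edge of the cycle. Insert into that edge all remaining fresh nodes of the block, and all its paths $w,v,w'$. We obtain a tour of $\tilde g$-cost at most $\mathrm{opt}(\tilde g)$. Each of its bad internal edges lies inside a block, and each clean block contains at least $0.89L$ of its internal edges.

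*Step 3: removing the bad internal edges.* Orient the tour, and let $(s,t)$ be a bad internal edge on it. Consider the other internal tour edges $(s',t')$ inside the same block. At most two touch $st$, at most $L/100$ have $ss'$ bad, and at most $L/100$ have $tt'$ bad. Choose one with none of these properties, and replace $st,s't'$ by $ss',tt'$.

This gives a tour with fewer bad internal edges and the same number of internal edges in each block. Repeating, we reach a tour on which $g$ and $\tilde g$ agree. □

We can now prove the structure theorem. The marking rule in the proof is a standard kernelization device.

**Theorem 1.** *For every $M\ge2$ there is $K=M^{O(1)}$, independent of $n$, such that every valid inequality with integer coefficients and slack at most $M$ at $y$ holds on $Q_K$.*

*Proof.* Let $a^Tx\ge b$ be such an inequality, and construct $g$, $B$ and the cores as in Sect. 3. It suffices to show that $g^Tx\ge\mathrm{opt}(g)$ on $Q_K$.

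For a partition $\Pi$, let $g^\Pi_e$ be the minimum of $g$ over the class of $e$. We will find $\Pi$ with $M^{O(1)}$ parts such that
$$(g^\Pi)^Tx\ge\mathrm{opt}(g) \tag{6}$$
is valid. Since (6) depends only on $x/\Pi$, it then holds on $Q_K$. The theorem follows from $g\ge g^\Pi$ and $x\ge0$.

Call each core, and each single node of $B$, a *group*. Put $\Lambda:=2|B|+h^2$, and mark the nodes of $B$. For any two groups and any integer $\gamma$ with $0\le\gamma<\mathrm{opt}(g)$, let $F$ be the set of edges between the two groups with $g_e\le\gamma$. Build a matching in $F$ greedily, stopping when it is maximal or has $2\Lambda+1$ edges. Mark its end nodes. For each end node, also mark $2\Lambda+1$ of its neighbours in $F$, or all of them if there are fewer.

As $\mathrm{opt}(g)\le C_0M$, only $M^{O(1)}$ nodes are marked. Let $\Pi$ consist of the marked nodes, as singletons, and the maximal intervals of unmarked nodes. Each part lies in one group.

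Suppose that a tour violates (6), and orient it. While it has two edges $(p,p')$ and $(q,q')$ leading from one core to the same other core, replace them by $pq$ and $p'q'$. We end with at most $\Lambda$ external edges, whose total $g^\Pi$-cost is less than $\mathrm{opt}(g)$.

Call a core node *idle* if both its tour edges are internal. All but at most $2\Lambda$ core nodes are idle. An idle node can be taken out of the tour by joining its two neighbours with an internal edge.

We replace the external edges one at a time. Let $vw$ be one of them, let $\gamma:=g^\Pi_{vw}$, and let $F$ be the corresponding edge set. By the definition of $g^\Pi$, the set $F$ has an edge $\hat v\hat w$ with $\hat v$ in the part of $v$ and $\hat w$ in the part of $w$.

Suppose first that the matching chosen in $F$ has $2\Lambda+1$ edges. Then both groups are cores, and some matching edge $v'w'$ has two idle ends, with $v'$ in the core of $v$. Move these two nodes so that the tour reads $v,v',w',w$.

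Otherwise the matching is maximal, so we may assume that $\hat v$ is one of its ends. Then $\hat v$ is marked, and hence $\hat v=v$. If $v$ has at least $2\Lambda+1$ neighbours in $F$, one of them, say $w'$, is idle, and we move it so that the tour reads $v,w',w$. If $v$ has fewer, then $\hat w$ is marked too, and $vw$ itself is in $F$.

In every case $vw$ gives way to an external edge of $g$-cost at most $\gamma$, and the other external edges do not change. The final tour has $\tilde g$-cost less than $\mathrm{opt}(g)$, contradicting Lemma 4. □

**Theorem 2.** *For every $r\ge1$ and $0<\varepsilon\le1/2$ there is $K=(r/\varepsilon)^{O(1)}$ such that*
$$(1-\varepsilon)x+\varepsilon y\in P^{(r)}\qquad\text{for all }x\in Q_K .$$

*Proof.* Apply Theorem 1 with $M=r/\varepsilon$. Given $x\in Q_K$, put $x^j:=x+(j/M)(y-x)$. We prove by induction that $x^j\in P^{(j)}$ for $j=0,\dots,r$. The case $j=0$ is clear.

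Let $j<r$ and $x^j\in P^{(j)}$. Then $x^{j+1}\in P^{(j)}$, because it lies between $x^j$ and $y$. Let $a^Tz\ge b$ be a Chvátal-Gomory cut of $P^{(j)}$. It is valid, and $a^Tx^j\ge b-1$.

If $x$ satisfies the cut, then so does $x^{j+1}$, since $y\in P_I$. Otherwise Theorem 1 gives $a^Ty>b+M$. Hence $a^T(y-x)>M$, and
$$a^Tx^{j+1}=a^Tx^j+a^T(y-x)/M>b .$$
□

**Corollary 1.** *Fix $r\ge1$ and $0<\varepsilon\le1/2$. For the symmetric TSP with rational metric costs $c$, one can compute in polynomial time a number $q$ and a point $\bar x\in P^{(r)}$ such that*
$$z_r\le c^T\bar x\le(1+\varepsilon)q,\qquad q\le z_{r'}\le\mathrm{opt}(c),$$
*where $r'$ depends only on $r$ and $\varepsilon$. The number $q$ is the value of a linear program of size $n^{(r/\varepsilon)^{O(1)}}$.*

*Proof.* Let $\sigma$ be the tour obtained by doubling a minimum spanning tree and shortcutting. As is well known, $c^T\sigma\le2\,\mathrm{lp}(c)$. Apply Theorem 2 with $\eta:=\varepsilon/9$ in place of $\varepsilon$. Let $x$ minimize $c^Tx$ over $Q_K$, and let $q$ be its value.

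By Lemma 1(i), $c^Ty\le10q$. So the point $\bar x:=(1-\eta)x+\eta y$ costs at most $(1+9\eta)q$. The upper bound on $q$ follows from (1). □

In particular, if a fixed closure has integrality ratio at most $\rho$ on some class of metric instances, then the optimal cost on that class can be estimated within $(1+\varepsilon)\rho$ in polynomial time.

The proof of Theorem 2 uses only three properties of a cut. It is valid, its coefficients are integer, and no point of the previous relaxation violates it by more than 1. The theorem therefore remains true if each round adds *all* inequalities with these properties. The first such round already contains $x(F)\ge1$ for every edge set $F$ that meets all tours, although recognizing these sets is coNP-complete.

## 5. The first Chvátal closure of the symmetric TSP

The interval cut supplied by Theorem 1 need not have the same rank as the inequality it replaces. For rank 1 we can preserve the rank, by working with the dual of the subtour relaxation in place of tours.

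**Theorem 3.** *For every $M\ge2$ there is $K=M^{O(1)}$ such that every Chvátal-Gomory cut of $P$ with slack at most $M$ at $y$ holds on $Q^1_K$.*

*Proof.* Let $a^Tx\ge\lceil\mathrm{lp}(a)\rceil$ be such a cut. Then (2) holds, and we use the notation of Sect. 3. Describe $P$ by $x\ge0$, $x(\delta(S))\ge2$ and $x(\delta(v))\le2$. By duality, $\mathrm{lp}(g)/2$ is the maximum of $\sum_S\lambda_S-\sum_vp_v$ subject to
$$\sum_{S:\,vw\in\delta(S)}\lambda_S\le g_{vw}+p_v+p_w\quad(vw\in E),\qquad\lambda,p\ge0. \tag{7}$$
Choose an optimal solution with $\sum_vp_v$ as small as possible, and put $U:=\{v:p_v>0\}$. By standard uncrossing, which leaves $p$ unchanged, we may assume that the support of $\lambda$ is cross-free.

A cross-free family of cuts is represented by a tree $\mathcal T$, which we view as a continuous metric space with edge lengths given by $\lambda$. Each $v\in V$ is placed at a point $t_v$, and every leaf carries a node. The total length of $\mathcal T$ is $\sum_S\lambda_S$, and the left-hand side of (7) is the distance from $t_v$ to $t_w$. Conversely, any placement on a finite metric tree that occupies all leaves defines such a vector $\lambda$.

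Let $D_v$ be the closed ball of radius $p_v$ about $t_v$. Constraint (7) says that $D_v$ and $D_w$ are at distance at most $g_{vw}$. In particular, they meet if $vw$ is free.

*Step 1: if a finite set $W\subseteq\mathcal T$ meets all the balls, then $|U|\le8|W|$.* If $\mathcal T$ is a single point, then $p=0$ by optimality. So assume it is not.

Every leaf carries a node of radius zero. Otherwise we could shorten the tree at that leaf by a small amount, and reduce the radii of the nodes placed there by the same amount. This would preserve feasibility and optimality and decrease $\sum_vp_v$. Hence $W$ contains all leaves.

Let $W'$ consist of $W$ and the branching points of $\mathcal T$. It cuts $\mathcal T$ into fewer than $2|W|$ paths. For a small $\theta>0$, contract a piece of length $\theta$ at both ends of each of these paths. The total length drops by at most $4|W|\theta$.

We claim that, for $v\in U$, the image of $D_v$ has diameter at most $2p_v-\theta$. It suffices to consider the finitely many pairs of extreme points of $D_v$. Pairs at distance less than $2p_v$ cause no difficulty when $\theta$ is small. A pair at distance $2p_v$ is joined by a path with midpoint $t_v$. If this path avoided $W'$, it would have no branching point and so would be the whole of $D_v$. That is impossible, since $W$ meets $D_v$. So the path meets $W'$ and contains a contracted piece, which proves the claim.

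In a tree, a set of diameter at most $2p_v-\theta$ lies in a ball of radius $p_v-\theta/2$. Assign such a ball to each $v\in U$, and move each other node to the image of its point. The leaves remain occupied and no distance between balls increases, so the new solution is feasible. Optimality gives $|U|\theta/2\le4|W|\theta$.

*Step 2: $|U|\le L/10$.* Call a clean block *crowded* if it has more than $L/10$ nodes in $U$. Let $U^+$ be the union of $U$ and the crowded blocks, so that $|U^+|\le11|U|$.

The uncrowded clean blocks form at most $h+10|U|/L$ maximal runs. Each such block has at least $0.89L$ core nodes outside $U$, and these nodes are not weak. Hence the core nodes outside $U$ in one run are connected by free edges. They have radius zero, so they are all placed at the same point. Put these points, one for each run, into $W$.

A node that is not $U^+$-stranded lies in an uncrowded clean block, and has a free edge to a core node outside $U$ in its own chunk. Its ball therefore meets $W$.

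Now consider the $U^+$-stranded nodes. Nodes with disjoint balls are joined by bad edges, so Lemma 3 bounds the number of pairwise disjoint balls among them. For subtrees of a tree, the maximum number of pairwise disjoint members equals the minimum number of points meeting all members. So $O(\mu d^{3/2}+|U|/\sqrt d)$ further points complete $W$.

Step 1 now gives $|U|=O(\mu d^{3/2}+|U|/\sqrt d)$. By (3), $|U|\le L/10$.

*Step 3: the interval cut.* By Step 2, no block is crowded. In each core, the nodes outside $U$ are thus connected by free edges and placed at one point. Let $\Pi$ consist of the nodes of $B\cup U$, as singletons, and the maximal intervals of the remaining nodes. It has $M^{O(1)}$ parts.

Both $t_v$ and $p_v$ are constant on each part. Hence $(\lambda,p)$ satisfies (7) with $g^\Pi$ in place of $g$. Moreover, the sets in the support of $\lambda$ are unions of parts, and $p$ is supported on singleton parts. So $(\lambda,p)$ is a dual solution for $R_\Pi$, and it proves that $(g^\Pi)^Tx\ge\mathrm{lp}(g)$ follows from the constraints of $R_\Pi$.

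Let $\chi_i\in\{0,1\}$ be the parity of $u_i$. A free edge $ij$ has $u_i+u_j=2a_{ij}$, so $\chi$ is constant on each part. Since $g_{ij}\equiv\chi_i+\chi_j\pmod2$, the vectors
$$a'_{ij}:=(g^\Pi_{ij}+\chi_i+\chi_j)/2,\qquad a''_{ij}:=(g_{ij}+\chi_i+\chi_j)/2$$
are integer, and $a'$ is constant on each class. The constraints of $R_\Pi$ imply
$$(a')^Tx\ge\mathrm{lp}(g)/2+\sum_i\chi_i=\mathrm{lp}(a'').$$
Therefore every $x\in Q_K^1$ satisfies $(a'')^Tx\ge(a')^Tx\ge\lceil\mathrm{lp}(a'')\rceil$.

Finally, $a''$ is obtained from $a$ by subtracting the degree equations with the integer multipliers $(u_i-\chi_i)/2$. So $(a'')^Tx\ge\lceil\mathrm{lp}(a'')\rceil$ is equivalent on $P$ to the given cut. □

**Corollary 2.** *Fix $0<\varepsilon\le1/2$.*

(i) *Given a reference tour and a rational $x\in P$, one can in polynomial time either find a Chvátal-Gomory cut of $P$ violated by $x$, or conclude that $(1-\varepsilon)x+\varepsilon y\in P^{(1)}$.*

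(ii) *For rational metric costs, one can compute in polynomial time a point of $P^{(1)}$ of cost at most $(1+\varepsilon)z_1$, and a list of rank-1 cuts that raises the subtour bound to at least $z_1/(1+\varepsilon)$.*

*Proof.* Repeat the proof of Theorem 2 with $r=1$, using Theorem 3 in place of Theorem 1. This gives $(1-\varepsilon)Q_K^1+\varepsilon y\subseteq P^{(1)}$. For (i), check the cuts that define $Q_K^1$. For (ii), repeat the proof of Corollary 1 with $Q_K^1$, noting that now $q\le z_1$ by (1). □

## 6. mod-*k* cuts for the symmetric and asymmetric TSP

When the modulus is fixed there is a much shorter argument, which also applies to the asymmetric TSP.

We use the formulations of [5]. They consist of the degree equations (out- and in-degree equations in the asymmetric case), the nonnegativity constraints, and the *subtour elimination constraints* (SEC's), which bound the total value inside $S$ by $|S|-1$. A *mod-$k$ cut* is obtained by combining these constraints with multipliers $\nu_i/k$, where $\nu_i\in\{0,\dots,k-1\}$, so that all left-hand side coefficients are integer, and rounding down the right-hand side. The *mod-$k$ closure* is obtained by adding all these cuts. A point of the subtour relaxation, with slacks $s_i$, can violate the cut only if
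$$\sum_i\nu_is_i<k. \tag{8}$$

**Theorem 4.** *For every fixed $k\ge2$, minimization over the mod-$k$ closure has a polynomial-time approximation scheme, for both the symmetric and the asymmetric TSP with nonnegative rational costs satisfying the triangle inequality.*

*Proof.* We describe the asymmetric case. For the symmetric case, forget the orientations and identify the two degree multipliers of each node.

Svensson, Tarnawski and Végh [16] showed how to compute in polynomial time a tour $\sigma$ whose cost is at most a constant times the subtour bound. Number the nodes cyclically along $\sigma$, and call the arcs $(i,i+1)$ and $(i,i+2)$ *short*. For each starting node $i$, consider the tour that visits $i,i+2,i+4,\dots$ on a first lap and the other nodes on a second lap. Let $\hat y$ be the midpoint of $\sigma$ and the average of these $n$ tours. Then $c^T\hat y\le2c^T\sigma$, and $\hat y\ge1/4$ on every short arc.

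Suppose that $2\le|S|\le n-2$ and that $S$ consists of $t$ maximal cyclic intervals. We claim that its SEC has slack at least $t/4$ at $\hat y$. If $t\ge2$, then $\sigma$ alone contributes $(t-1)/2$. If $S$ is a single interval ending at $j$, then at least half of the two-lap tours leave $S$ along both $(j-1,j+1)$ and $(j,j+2)$, which gives slack at least $1/4$.

The SEC's with $|S|=n-1$ hold with equality, and any two of them differ by an integer combination of degree equations. We may therefore assume that a derivation uses at most the one on $V\setminus\{1\}$.

Let $x$ be in the subtour relaxation, and suppose that $\bar x:=(1-\varepsilon)x+\varepsilon\hat y$ violates a mod-$k$ cut. By (8), the SEC's in its derivation consist of $O(k/\varepsilon)$ cyclic intervals in total. Likewise, the derivation uses only $O(k/\varepsilon)$ nonnegativity constraints of short arcs. Mark node 1, the end nodes of those intervals, and the ends of those arcs.

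Let $I$ be a maximal interval of unmarked nodes. Every set used in the derivation contains $I$ or is disjoint from it. Write $\nu_i^+$ and $\nu_i^-$ for the degree multipliers. Then $\nu_i^++\nu_j^-$ has the same residue modulo $k$ for all short arcs $(i,j)$ inside $I$. Comparing the arcs $(i,i+1)$, $(i,i+2)$ and $(i+1,i+2)$ shows that $\nu^+$ and $\nu^-$ are constant on $I$, except possibly at its two ends.

Hence there is a partition into $K=O(k/\varepsilon)$ intervals such that the degree multipliers are constant on each part and every SEC used is on a union of parts. The multipliers of the nonnegativity constraints are determined by the others. So there are at most $n^Kk^{2K+2^K}$ cuts of this form.

Add all of them to the subtour relaxation, and let $x$ be an optimal solution. Both $x$ and $\hat y$ satisfy these cuts, and therefore so does $\bar x$. By the argument above, $\bar x$ lies in the mod-$k$ closure. Its cost is at most $(1+O(\varepsilon))c^Tx$, and $c^Tx$ is at most the optimum over the closure. □

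## 7. Conclusions

For the symmetric metric TSP, the bound given by any fixed number of rounds of Chvátal-Gomory cuts can be matched within $1+\varepsilon$ in polynomial time. Cuts on boundedly many intervals of a single heuristic tour are enough. For the first closure, and for the mod-$k$ closure with $k$ fixed, we have approximation schemes in the usual sense.

Three questions remain open. For $r\ge2$ we do not approximate $z_r$ itself, because our bound may be larger. In the asymmetric case we treat only one round of cuts with a fixed modulus. We also do not know whether Corollary 1 extends to split cuts. Finally, the values of $K$ in our proofs are far too large for practical use, and it would be worth testing how much of the first closure is captured by small values.
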